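# Ergodic Random Fields on the Circle with Gaussian Marginals and a Circular Matérn Variogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nondegenerate stationary Gaussian random field on the circle is not ergodic. We study how far this incompatibility extends for the circular Matérn covariance function of order $\alpha>1/2$ and inverse range $\kappa$, with its constant term removed, as ergodicity requires. Short arguments show that an ergodic field with this covariance cannot have all its bivariate distributions Gaussian, and cannot have Gaussian marginals when $\alpha>1$. Our main result is that the threshold $\alpha=1$ is sharp. For every $1/2<\alpha\le1$ and all sufficiently large $\kappa$, we construct an ergodic field with exactly this covariance and exactly Gaussian marginals. Each realization reproduces the variogram and the normal distribution without error. The range includes $\alpha=1$, the order at which the circular Matérn covariance agrees with that of a conditional autoregressive model.

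## 1. Introduction.

In spatial statistics, one realization often has to supply both a variogram and a marginal distribution. Ergodicity is the usual justification. Lauritzen (1973) showed that it fails for Gaussian fields on the sphere. Huang and Li (2022, Remark 2.2) discuss the same failure on the circle, in their study of the circular Matérn covariance function of Guinness and Fuentes (2016). These statements assume a Gaussian field, while a histogram examines only the marginal distribution. We ask whether Gaussian marginals already prevent ergodicity for this covariance function.

Ergodic models are available once Gaussianity is dropped. One may fix the Fourier amplitudes and take independent uniform phases, or rotate a fixed function at random (Moritz, 1980). The first model is asymptotically Gaussian (Shinozuka and Deodatis, 1991). Its marginal is never exactly Gaussian, since its characteristic function is a product of Bessel functions and has zeros. In the second model, it is easy to prescribe either the marginal or the covariance, and the difficulty is to prescribe both. Schreiber and Schmitz (1996) give a numerical method that matches a spectrum and a histogram approximately for finite sequences. Marinucci and Peccati (2010) relate ergodicity to Gaussianity on the sphere in a high-frequency limit. We know of no earlier construction that meets both requirements exactly for a Matérn spectrum.

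In Section 2, we give the two obstructions and state the existence theorem for $1/2<\alpha\le1$ and large $\kappa$. It follows from a result on Fourier series: for amplitudes comparable to these Matérn amplitudes, the phases can be chosen so that the sum has exactly the normal distribution. Section 3 collects the tools, and Section 4 contains the construction. Two computations are left to the appendices.

Several ideas are borrowed. Truncating a random series and then repairing its coefficients goes back to de Leeuw, Kahane and Katznelson (1977). Random rounding to prescribed moduli is used by Körner (1980) and Kahane (1980). Our use of potentials and their tangent lines follows Chacon and Walsh (1976), and correcting errors by ever faster oscillations follows Nash (1954).

## 2. Ergodicity and the circular Matérn covariance function.

Let $S=\mathbb R/\mathbb Z$ and $\hat f(k)=\int_S f(t)e^{-2\pi ikt}dt$. All fields are real, measurable and strictly stationary, with mean zero and finite variance. A field $X$ is *ergodic* if every rotation-invariant Borel subset of $L^2(S)$ has probability $0$ or $1$. It is *second-order ergodic* if the estimators
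$$\int_S X(t)\,dt\qquad\text{and}\qquad\int_S X(t)X(t+a)\,dt,\quad a\in S,$$
equal their expectations almost surely. Ergodicity implies second-order ergodicity.

As a function of $a$, the second estimator is continuous and has Fourier coefficients $|\hat X(k)|^2$. Second-order ergodicity therefore means that $\hat X(0)=0$ and every $|\hat X(k)|$ is nonrandom. In particular, the covariance has no constant term. We remove that term from the circular Matérn covariance function and set
$$C(a)=\sum_{k\ne0}\frac{e^{2\pi ika}}{(\kappa^2+4\pi^2k^2)^{\alpha}},\qquad \alpha>\tfrac12,\quad\kappa>0.\tag{1}$$
This does not change the variogram.

**Theorem 2.1.**

1. *For all $\alpha>1/2$ and $\kappa>0$, no second-order ergodic field with covariance (1) has all its bivariate distributions Gaussian.*
2. *For all $\alpha>1$ and $\kappa>0$, no second-order ergodic field with covariance (1) has Gaussian marginals.*
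3. *For $1/2<\alpha\le1$, there is $\kappa_0(\alpha)$ such that, for every $\kappa\ge\kappa_0(\alpha)$, some ergodic field with covariance (1) has Gaussian marginals.*

Part 1 is the classical variance computation, restricted to lag zero. Gaussian pairs would give
$$\operatorname{var}\int_S X(t)^2dt=2\int_S C(a)^2da>0.$$
For part 2, the fixed amplitudes give $|X(t)|\le\sum_{k\ne0}(\kappa^2+4\pi^2k^2)^{-\alpha/2}<\infty$ for almost every $t$. By stationarity, the marginal distribution has bounded support. Part 3 rests on the following theorem.

**Theorem 2.2.** *Let $1/2<\alpha\le1$ and $A\ge1$. There is $\kappa_0(\alpha,A)$ with the following property. Suppose that $\kappa\ge\kappa_0(\alpha,A)$ and*
$$2\sum_{k\ge1}c_k^2=1,\qquad A^{-1}\le c_k\,\kappa^{1/2}(1+k/\kappa)^{\alpha}\le A\quad(k\ge1).\tag{2}$$
*Then there is a real $f\in L^2(S)$, with $|\hat f(k)|=c_k$ for every $k\ge1$, whose distribution under Lebesgue measure is $N(0,1)$.*

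For $\kappa\ge1$, the numbers $c_k=C(0)^{-1/2}(\kappa^2+4\pi^2k^2)^{-\alpha/2}$ satisfy (2), with $A$ depending only on $\alpha$. Let $T$ be uniform on $S$ and put $X(t)=C(0)^{1/2}f(t+T)$. This field is stationary, with covariance (1) and Gaussian marginals. All its paths are rotations of one function, so it is ergodic. This proves part 3.

**Remark 2.1.** Adding an independent $N(0,\kappa^{-2\alpha})$ constant restores the full circular Matérn covariance. The marginals remain Gaussian, and every path still has a normal histogram and the exact variogram. When $\alpha=1$, the covariance on an equally spaced grid is then that of the conditional autoregressive model of Huang and Li (2022).

**Remark 2.2.** The case $\alpha=1$ is within a logarithmic factor of being impossible. Suppose the fixed amplitudes are $O(k^{-1}(\log k)^{-\beta})$, with $1/2<\beta<1$. The Hausdorff–Young inequality gives $(\mathrm E|X(t)|^q)^{1/q}=O(q^{1-\beta})$, while Gaussian moments grow like $q^{1/2}$.

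## 3. Potentials, random phases and target distributions.

From now on, assume (2) with $1/2<\alpha\le1$ and $\kappa$ large. Let $Z$ be standard normal, with density $\varphi$ and upper tail $Q$. Put $\nu=\alpha-1/2$ and, for $j\ge0$,
$$\delta_j=\kappa^{-1.01^j/10},\quad \tau_j=\delta_j^{2.3},\quad N_j=\kappa\delta_j^{-1/\nu},\quad d_j(x)=\min\{1,(\tau_j/\varphi(x))^{1/2}\}.$$
Both $\kappa$ and $N_{j+1}$ are bounded by a fixed power of $1/\delta_j$.

At stage $j$, we write $\delta=\delta_j$ and $L=\log(1/\delta)$. The symbol $\lesssim$ hides a constant depending only on $\alpha$ and $A$. We write $a\lessapprox b$ if $a\le C_\epsilon\delta^{-\epsilon}b$ for every $\epsilon>0$, with $C_\epsilon$ depending only on $\epsilon,\alpha,A$. This absorbs powers of $L$ and factors $e^{O(\sqrt L)}$. All $o(\cdot)$ terms refer to $\kappa\to\infty$, uniformly in $j$. From (2),
$$\sum_{k\ge1}\min\Big\{1,\frac{k^2}{N_j^2}\Big\}c_k^2\lesssim\delta_j^2;\qquad c_k\lesssim\delta_j^2,\quad kc_k\gtrsim N_j^{1/2}\delta_j\ge\kappa^{1/2}\quad(k>N_j).\tag{3}$$
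Let $\Pi_N$ denote the projection onto frequencies $|k|\le N$.

**Potentials.**

The potential of a function $h$, or of its distribution, is $U_h(x)=\int_S(h(t)-x)_+dt$. It is convex and 1-Lipschitz, and it determines the distribution. We have $|U_h-U_g|\le\|h-g\|_1$ and
$$|\{|h-x|\le\ell\}|\le\ell^{-1}\{U_h(x-2\ell)-2U_h(x)+U_h(x+2\ell)\}.\tag{4}$$
Every convex $U$ with $U(x)-(-x)_+\to0$ as $|x|\to\infty$ is the potential of a centered distribution. Write $\Psi_\sigma(x)=\mathrm E(\sigma Z-x)_+$ and $U*\gamma_v(x)=\mathrm EU(x+\sqrt vZ)$.

We use the theorem of Strassen (1965): if two centered distributions have potentials $U\le V$, they have a coupling $(X_1,X_2)$ with $\mathrm E(X_2\mid X_1)=X_1$. If $U(x)=V(x)$, this martingale move does not cross $x$, by the equality case of Jensen's inequality.

**Random phases.**

Let $K$ be a set of integers in $[1,N_{j+1}]$. For $k\in K$, take $0<\rho_k\le c_k$, complex $a_k$ with $|a_k|\le1-\varepsilon$, and independent uniform phases $\theta_k$. Define
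$$\zeta_k=\rho_k\frac{e^{i\theta_k}+a_k}{1+\bar a_ke^{i\theta_k}},\qquad Y(t)=2\operatorname{Re}\sum_{k\in K}(\zeta_k-\rho_ka_k)e^{2\pi ikt}.\tag{5}$$
Then $|\zeta_k|=\rho_k$. The mean value property gives $\mathrm E\zeta_k=\rho_ka_k$ and $\mathrm E\zeta_k^2=(\rho_ka_k)^2$. Thus $Y(t)$ is centered, with variance
$$v=2\sum_{k\in K}\rho_k^2(1-|a_k|^2)$$
for every $t$. Its independent summands are bounded by $4c_k$. Put $c=\max_Kc_k$.

We need two standard inequalities. The first is the mean central limit theorem (Goldstein, 2010). A sum of independent centered variables $X_i$ with total variance $v$ is within Wasserstein distance $\sum\mathrm E|X_i|^3/v$ of $N(0,v)$. Hence
$$|\mathrm E(Y(t)-x)_+-\mathrm E(\sqrt vZ-x)_+|\le4c.\tag{6}$$
The second is that a Lipschitz function $\Phi$ of the phases satisfies
$$\|\Phi-\mathrm E\Phi\|_{L^q}\lesssim\sqrt q\,\big\||\nabla\Phi|\big\|_{L^q},\qquad q\ge2.\tag{7}$$
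This is the Gaussian inequality of Pisier (1986), applied with $\theta_k=2\pi Q(Z_k)$. Taking $q=L^2$ allows a union bound over polynomially many events in $1/\delta$. Since $|d\zeta_k/d\theta_k|\le2c/\varepsilon$,
$$|\nabla U_{h+Y}(x)|\lesssim\frac c\varepsilon\Big(\sum_{k\in K}\big|\widehat{1_{\{h+Y>x\}}}(k)\big|^2\Big)^{1/2}\le\frac c\varepsilon.\tag{8}$$

Consequently, for fixed $h$ with $\|h\|_2\lesssim1$, with probability $1-o(1)$,
$$\|Y\|_\infty\lessapprox\sqrt v+c,\qquad\|Y'\|_\infty\lessapprox N_{j+1}\delta_{j+1},\tag{9}$$
$$\sup_x|U_{h+Y}(x)-U_h*\gamma_v(x)|\lessapprox c/\varepsilon+\delta^5.\tag{10}$$
For (9), apply the Bernstein and Hoeffding inequalities on a fine grid of $t$, and use (3). For (10), apply (6)–(8) on a grid of spacing $\delta^5$ in $|x|\le\delta^{-5}$. Outside that range, both potentials are within $O(\delta^5)$ of their common asymptotes.

**Target distributions.**

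When $\alpha=1$, we place most of the extreme tails in advance. Define $x_*$ by $Q(x_*)=\kappa^{-100}$. Put $G=Q-Q^{1.1}$ on $[x_*,\infty)$ and $G=G(x_*)$ on $[0,x_*]$. Let
$$b_+(t)=\int_0^\infty1\{|t|<G(x)/2\}\,dx\quad(|t|\le\tfrac12),\qquad b(t)=b_+(t)-b_+(t-\tfrac12).$$
When $\alpha<1$, put $b=0$, $G=0$ and $x_*=\infty$. In both cases $|\{b>x\}|=G(x)$ for $x>0$, and $s=\Psi_1-U_b$ is even and decreasing on $(0,\infty)$.

**Lemma 3.1.** *We have $|\hat b(k)|\lesssim\sqrt{\log\kappa}/k$ for $k\ge1$. Further, let $j\ge1$, $|\sigma^2-1|\le\delta=\delta_j$, and*
$$V=\max\{\Psi_\sigma-\tau_j,\;U_b\}.$$
*There is $0<R\lesssim\sqrt L$ such that $V=\Psi_\sigma-\tau_j$ on $[-R,R]$ and $V=U_b$ elsewhere. Moreover:*

*(a) $\tau_j\lesssim\varphi(R)\le\delta^{2.09}$. If $R\ge x_*$, then $\varphi(R)\ge\delta^{2.1}$.*

*(b) $|V-\Psi_\sigma|\le\tau_j$ everywhere. For $R\le|x|\le R+\delta^{0.01}d_j(R)$, both $s(x)$ and $\Psi_\sigma(x)-V(x)$ are $(1+o(1))\tau_j$.*

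*(c) The set $E=\{|b|>R\}$ is empty or consists of two arcs, with $|E|\le2\delta^{2.09}$ and $N_{j+1}|E|\le\delta^{0.04}$.*

The proof is in Appendix A. When $\alpha<1$, $V$ is the potential of $\sigma Z$ clipped at $\pm R$. The gap between $V$ and $\Psi_\sigma$ will absorb the errors made in fixing the Fourier moduli.

## 4. Construction of the ergodic field.

We now prove Theorem 2.2. Each stage corrects the distribution at high frequencies and then fixes the moduli on a new block of frequencies.

Let $\eta=0.01$ if $\alpha=1$, and $\eta=0.01\min\{1,1/\nu-2\}$ otherwise. Put $\eta_j=\eta\cdot1.02^{-\min(j,700)}$. For $j\ge1$, we construct a real centered function $u_j$ and a number $\sigma_j>0$ with $|\sigma_j^2-1|\le\delta_j$. With $V_j,R_j,E_j$ given by Lemma 3.1, they will satisfy three conditions.

**(H1)** We have $u_j=b$ on $E_j$, $|u_j|\le R_j$ off $E_j$, and $V_j-3\tau_{j-1}\le U_{u_j}\le V_j$.

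**(H2)** There is a real centered trigonometric polynomial $e_j$ of degree at most $N_j$, with $\|e_j\|_1\le\delta_j^3$ and $\|e_j\|_\infty\le\delta_j$, such that $f_j=u_j+e_j$ satisfies
$$|\hat f_j(k)|=c_k\quad(1\le k\le N_j),\qquad|\hat f_j(k)|\le\Big(\frac14+\sum_{1\le i<j}\delta_i^{\eta_i/3}\Big)c_k\quad(k>N_j).$$

**(H3)** The complement of $E_j$ is partitioned into finitely many intervals $I$. On each, $b$ is absolutely continuous and $u_j-b$ has Lipschitz constant at most $N_j\delta_j^{0.99}$. Also,
$$D_j:=\sum_I\sup_{t\in I}d_{j-1}(u_j(t))^2\le N_j\delta_j^{2+\eta_j}.$$

Endpoints of intervals are ignored. We take $\kappa$ so large that $\sum_{i\ge1}\delta_i^{\eta_i/3}\le1/4$.

**The first stage.**

Here $\delta=\delta_0$, so that $\kappa^{-1/2}=\delta^5$. Put $n=\kappa\delta^{-1/4}$. Let $g$ be the field (5) with $K=\{1\le k\le n\}$, $a_k=0$ and $\rho_k=(1-\delta^{1/2})c_k$. Its variance $\sigma_0^2=\|g\|_2^2$ satisfies $0\le1-\sigma_0^2\lesssim\delta^{\nu/2}$.

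Define $r$ by $\Psi_{\sigma_0}(r)=\tau_0$. Then $\Psi_{\sigma_0}(r+a)=\tau_0e^{O(\sqrt L)}$ for each fixed $a$. Let $\chi$ be smooth and odd, with $\chi'=1$ on $[0,r]$ and $\chi'=0$ on $[r+1,\infty)$. On $[r,r+1]$, let $\chi'$ decrease according to a fixed profile. Put $h=\chi(g)$ and $p=g-h$.

Each $\hat p(k)$ has mean zero by symmetry. By Bessel's inequality, its gradient in the phases is $\lesssim\kappa^{-1/2}|\{|g|>r\}|^{1/2}$. Also,
$$|\{|g|>r\}|\le U_g(r-1)+U_{-g}(r-1),$$
and the right side has $L^q$ norm $\lessapprox\tau_0$ for $q=L^2$, by (6)–(8). Using (7), we can therefore fix a realization satisfying (9), (10), $\|p\|_2\lessapprox\delta^{1.15}$, and
$$|\hat p(k)|\lessapprox\kappa^{-1/2}\delta^{1.15}\qquad(0\le k\le\kappa\delta^{-1/2}).$$
For positive $k$ in this range, $c_k\gtrsim\kappa^{-1/2}\delta^{1/2}$. For larger $k$, use $\|p^{(m)}\|_\infty\lessapprox n^m$, which gives $|\hat p(k)|\lessapprox(n/k)^m$ for any fixed $m$. Thus $|\hat p(k)|\le\delta^{0.6}c_k$ for all $k\ge1$.

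Apply (5) again, with $K=\{1\le k\le N_1\}$, $\rho_k=c_k$, $a_k=\hat h(k)/c_k$ and $\varepsilon=\delta^{1/2}/2$. Fix $Y$ satisfying (9) and (10), and put
$$f_1=h-\hat h(0)+Y,\qquad\sigma_1^2=\sigma_0^2+v.$$
Then $f_1$ has the coefficients required in (H2). Parseval's identity gives $v=1-\|h\|_2^2+O(\delta_1^2)$. Hence $|\sigma_1^2-1|\lessapprox\delta^{1.15}$, so $|\sigma_1^2-1|\le\delta_1$. It also follows that $v\lesssim\delta^{\nu/2}$ and $|f_1|\le r+2$.

Write the potential of $\chi(\sigma_0Z)$ as $\Psi_{\sigma_0}-\Delta$. The function $\Delta$ is even and lies in $[0,\tau_0]$. It is nonincreasing on $[0,\infty)$ and equals $\Psi_{\sigma_0}$ beyond $r+1$. The derivative of $y\mapsto(\chi(y)-x)_+$ has compact support and total variation at most $2$. Therefore
$$\|U_h-(\Psi_{\sigma_0}-\Delta)\|_\infty\le2\|U_g-\Psi_{\sigma_0}\|_\infty,$$
and the two applications of (10) give
$$U_{f_1}=\Psi_{\sigma_1}-\Delta*\gamma_v+O(\delta^4).\tag{11}$$
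On $|x|\le r+3$, we have $\Delta*\gamma_v\ge\Psi_{\sigma_0}(r+4)/2\ge2\tau_1$.

Since $U_b\lessapprox\kappa^{-100}$ on $[0,\infty)$, we have $r+3<R_1<x_*$. Thus $b=0$ off $E_1$. For a function $y$ and a set $E$, define the centered function
$$z_E(y)=y1_E-\frac{\int_Ey}{|E^c|}1_{E^c}.$$
With $z=z_{E_1}(f_1)$, put $u_1=f_1-z+b$ and $e_1=\Pi_{N_1}(z-b)$. If $\alpha<1$, then $z=b=0$. If $\alpha=1$, then $\|z-b\|_1\lessapprox\kappa^{-100}$, $N_1\le\kappa^2$, and $z$ has total variation $\lessapprox1$. By Lemma 3.1 and (3),
$$|\hat z(k)|+|\hat b(k)|\lessapprox\kappa^{-1/2}c_k\qquad(k>N_1).$$
So (H2) holds after we redefine $f_1=u_1+e_1$, which changes only coefficients above $N_1$.

Equation (11) also holds for $u_1$, and $U_{u_1}=U_b$ for $|x|\ge r+3$. These facts give (H1). Finally, (H3) follows from (9), using at most two intervals.

**Correcting the distribution.**

Assume (H1)–(H3) at stage $j$. Drop the subscript $j$ from $u,\sigma,V,R,E,N,\tau,d$, and write $\tau^-=\tau_{j-1}$ and $d^-=d_{j-1}$. Then
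$$\delta^{-0.022}\le\tau^-/\tau\le\delta^{-0.023}.$$
We construct a step function $w$ with small Fourier coefficients such that $U_{u+w}=V+o(\tau)$.

*Step 1: a scale for the values.* Put $\xi(x)=\int_0^xdy/d^-(y)$ on $[-R,R]$. Since $|(1/d^-)'|\le R\xi'$ and $d^-\le1$,
$$d^-(x)\le\{1+R|\xi(x)-\xi(y)|\}\,d^-(y).$$
Call $x$ and $y$ *close* if $|\xi(x)-\xi(y)|\lesssim L^3$. Close points satisfy $d^-(x)\lessapprox d^-(y)$ and $|x-y|\lessapprox d^-(x)$.

We have $|U_u-\Psi_\sigma|\le4\tau^-$. Apply (4) with $\ell=d^-(x)$, and note that $\ell^2\varphi(x)\le\tau^-$. The points close to $x$ are covered by $\lessapprox1$ such windows, so
$$|\{t\notin E:u(t)\text{ is close to }x\}|\lessapprox\tau^-/d^-(x).\tag{12}$$
For $0\le x\le R$, we also have $|\{u>x\}|\le U_u(x-1)\le\Psi_\sigma(x-1)\lessapprox\varphi(x)$, and likewise for $-u$. Summing over unit intervals gives
$$\int_{E^c}d^-(u)^2dt\lessapprox\tau^-.\tag{13}$$

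*Step 2: cells.* On each interval $I$ of (H3), consider the measure
$$\mu(dt)=N\delta^{-0.2}dt+\delta^{-0.05}\frac{|b'(t)|}{d^-(u(t))}dt.$$
Cut $I$ into $\lceil\mu(I)\rceil$ cells of equal $\mu$-mass. For a cell $J$, put $d_J=\sup_Jd^-(u)$. Since $d_J\ge\sqrt{\tau^-}\ge\delta^{1.14}$, (H3) gives
$$|J|\le\delta^{0.2}/N,\qquad\operatorname{osc}_Ju\le2\delta^{0.05}d_J.\tag{14}$$
In particular, $d^-(u)\ge d_J/2$ on $J$. If $I$ is cut at all, each of its cells has mass at least $1/2$. Therefore
$$\sum_Jd_J^2\lesssim D_j+N\delta^{-0.2}\int_{E^c}d^-(u)^2+\delta^{-0.05}\int_{E^c}d^-(u)|b'|.$$
The last term vanishes if $R<x_*$. Otherwise, Lemma 3.1(a) gives $d^-(R)\le\delta^{0.088}$, and $\int_{E^c}|b'|\le4R$. By (13) and $N\delta^2\ge1$,
$$\sum_Jd_J^2\lessapprox D_j+N\delta^{2.03}\lesssim N\delta^{2+\eta_j}.\tag{15}$$
This also bounds the number of cells by a fixed power of $1/\delta$.

Let $x_J$ be the average of $u$ on $J$. Let $\bar u$ equal $x_J$ on $J$ and $b$ on $E$. A cell contributes to $U_u(x)-U_{\bar u}(x)$ only if $u$ takes values on both sides of $x$ there. Its contribution is then at most $|J|\operatorname{osc}_Ju$. By Jensen's inequality, (12) and (14),
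$$0\le U_u-U_{\bar u}\lessapprox\delta^{0.05}\tau^-.\tag{16}$$
Hence $V-4\tau^-\le U_{\bar u}\le V$. Also, $U_{\bar u}=V$ for $|x|\ge R$.

*Step 3: a martingale move between close points.* Let $x_i$ be the points of $(-R,R)$ with $\xi(x_i)=iL^3$, $i\in\mathbb Z$. Let $T_i$ be the tangent line to $V$ at $x_i$.

Between consecutive points, the middle third in the coordinate $\xi$ has $\xi$-length $L^3/3>2RL^2$. It therefore contains a point $y$ with $d^-(y)\le L^{-2}$. On the interval of radius $Ld^-(y)$ about $y$, both $d^-$ and $V''$ are constant up to a factor $1+o(1)$. This interval has $\xi$-length $O(L)$, so it lies between the two points. Integrating $V''$ twice and using convexity gives
$$V(x_l)-T_i(x_l)\gtrsim\varphi(y)L^2d^-(y)^2=L^2\tau^-\qquad(l\ne i).$$

Let $W$ be the maximum of $U_{\bar u}$ and the lines $T_i$ with $i$ even. It is a potential, and $U_{\bar u}\le W\le V$. It equals $U_{\bar u}$ at the odd points and $V$ at the even points. Apply Strassen's theorem from $U_{\bar u}$ to $W$, and then from $W$ to $V$. The first move crosses no odd point, and the second crosses no even point. Both preserve $[-R,R]$ and fix the points outside it. Together, they change $\xi$ by at most $4L^3$.

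Next, take a grid on $[-R,R]$ that contains the endpoints and has local spacing comparable to $d(y)/L$. Round each value in $[-R,R]$ randomly to its two grid neighbors, preserving the mean. This replaces $V$ by its linear interpolant, which exceeds it by $O(\tau/L^2)$.

For each cell, we have obtained a distribution $\pi_J$ with mean $x_J$, supported on grid points close to $x_J$. Replacing each $x_J$ by $\pi_J$ produces a distribution with potential $V+o(\tau)$.

*Step 4: realizing the move inside the cells.* We use the following fact, proved in Appendix B.

**Lemma 4.1.** *For every $m\ge1$, there are a finite partition of $[0,1)$ into intervals and a map $\omega$, increasing from each interval onto $[0,1)$, such that*
$$\int_0^1t^iF(\omega(t))\,dt=\frac1{i+1}\int_0^1F(t)\,dt\qquad(0\le i<m)$$
*for all bounded measurable $F$.*

Let $\omega_J$ be this map rescaled to $J$. Let $q_J$ be the quantile function of $\pi_J$, extended with period $1$. Take independent uniform $\vartheta_J\in[0,1)$, and put
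$$w^0(t)=q_J(\omega_J(t)+\vartheta_J)-x_J\quad(t\in J),\qquad w^0=0\text{ on }E.$$
For every $\vartheta_J$, the function $x_J+w^0$ has distribution $\pi_J$ on $J$, and $w^0$ is orthogonal on $J$ to polynomials of degree below $m$. The function $w^01_J$ has total variation $\lessapprox d_J$. Moreover, $\mathrm Ew^0(t)=0$ for each $t$.

By Taylor's formula and (14), $|\hat w^0(k)|\lessapprox\delta^{m/5}$ for $|k|\le N$. Choose $m$, depending only on $\alpha$, so that this is at most $\delta^5/N$.

To control all high frequencies at once, we move the jumps to a lattice $P^{-1}\mathbb Z$. On each lattice interval contained in a cell, let $w$ equal $w^0$ at the left endpoint. Put $w=0$ elsewhere. Choose the integer $P$, bounded by a fixed power of $1/\delta$, so that $\|w-w^0\|_1\le\delta^5/N$.

Now $k\hat w(k)$ has period $P$ in $k$. It is a sum over cells of independent centered terms of size $\lessapprox d_J$. By Hoeffding's inequality and a union bound, some realization has $\sup_k|k\hat w(k)|\lessapprox(\sum_Jd_J^2)^{1/2}$. Fix it. From (3), (13) and (15),
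$$\|\Pi_Nw\|_\infty\lesssim\delta^5,\qquad\|w\|_2^2\lessapprox\tau^-,\qquad|\hat w(k)|\lessapprox\delta^{\eta_j/2}c_k\quad(k>N).\tag{17}$$

Put $h=u+w$. The functions $u+w^0$ and $\bar u+w^0$ have equal integrals on each cell. A cell therefore contributes to the difference of their potentials at $x$ only if $x$ is within $\operatorname{osc}_Ju$ of the convex hull of the support of $\pi_J$. In that case, the point of $[-R,R]$ nearest to $x$ is close to all values of $u$ on $J$. As in (16), the total difference is $\lessapprox\delta^{0.05}\tau^-\le\delta^{0.027}\tau$. Thus
$$U_h=V+o(\tau),\qquad h=b\text{ on }E,\qquad|h|\le R+\delta^{0.03}d(R)\text{ off }E.\tag{18}$$

**Fixing the next block of moduli.**

Put $y_0=e_j-\Pi_Nw$. Then $h+y_0$ agrees with $f_j$ at frequencies $|k|\le N$. Also, $|\hat h(k)|\le c_k/2$ for $k>N$. Take $Y$ from (5), with
$$K=\{N<k\le N_{j+1}\},\qquad\rho_k=c_k,\qquad a_k=\hat h(k)/c_k.$$
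Here $c\lesssim\delta^2$, $v\lesssim\delta^2$, and $\|Y\|_2\lesssim\delta$ for all phases. We need a sharper estimate than (10).

Put $\ell=\delta^{2/3}$. Since $|U_h-\Psi_\sigma|\le2\tau$, (4) gives $|\{|h-x|\le2\ell\}|\lesssim\ell$ for every $x$. On that set, use (6). Off it, Hoeffding's inequality shows that $\mathrm E(h(t)+Y(t)-x)_+$ and its Gaussian counterpart are both $(h(t)-x)_++O(\delta^5)$. Hence
$$|\mathrm EU_{h+Y}(x)-U_h*\gamma_v(x)|\lesssim\delta^{8/3}.$$

For the fluctuation, write $H=h+Y$. The coefficients of $H+y_0$ are bounded by $c_k$, and $\|y_0\|_2\lesssim\delta^2$. By (3), $\|H(\cdot+a)-H\|_2\lesssim\delta$ for $0\le a\le1/N$. The indicator of $\{H>x\}$ and its translate by $a$ can differ only where
$$|h-x|\le2\ell,\qquad\text{or}\qquad|Y|>\ell,\qquad\text{or}\qquad|H(\cdot+a)-H|>\ell.$$
These sets have total measure $\lesssim\ell+\delta^2/\ell^2\lesssim\delta^{2/3}$. Averaging Parseval's identity over $a$ gives
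$$\sum_{k>N}\big|\widehat{1_{\{H>x\}}}(k)\big|^2\lesssim\delta^{2/3}.$$
So the gradient in (8) is $\lesssim\delta^{7/3}$ for all phases. Since $7/3>2.3$, inequality (7) and the grid used for (10) give a realization satisfying (9) and
$$U_{h+Y}=V*\gamma_v+o(\tau)\quad\text{uniformly}.\tag{19}$$

Put $y=y_0+Y$ and $z=z_E(y)$, and define
$$u_{j+1}=h+y-z,\qquad e_{j+1}=\Pi_{N_{j+1}}z,\qquad\sigma_{j+1}^2=\sigma^2+v.$$
The function $u_{j+1}$ is centered and equals $b$ on $E$. By (9), (H2) and Bernstein's inequality for trigonometric polynomials,
$$\|y\|_\infty\lessapprox\delta,\qquad\|y'\|_\infty\lessapprox N_{j+1}\delta_{j+1}.\tag{20}$$

**Completing the induction.**

*The variance.* By (H1) and Lemma 3.1(a),
$$\sigma^2-\|u\|_2^2=2\int_{\mathbb R}(\Psi_\sigma-U_u)\,dx=O(\delta^2).$$
Parseval's identity gives $v=1-\|h+y_0\|_2^2+O(\delta_{j+1}^2)$. Since $\|h+y_0-u\|_2\lessapprox\delta^{1.13}$ by (17), we obtain $|\sigma_{j+1}^2-1|\le\delta_{j+1}$. Lemma 3.1 thus applies at stage $j+1$.

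*Condition (H1).* Put $R^+=R+\delta^{0.02}d(R)$. Lemma 3.1(a) gives $d(R)\ge\delta^{0.105}$, so (18) and (20) imply $|u_{j+1}|\le R^+$ off $E$. By Lemma 3.1(b), $s(R^+)\sim\tau$ and $s(R_{j+1})\sim\tau_{j+1}=o(\tau)$. Hence $R_{j+1}>R^+$. This proves the two pointwise requirements.

We have $\|y_0\|_1\lesssim\delta^3$ and $\|z\|_1\lessapprox\delta|E|\lesssim\delta^{3.09}$. Therefore (19) holds with $u_{j+1}$ in place of $h+Y$. Since $\sqrt v\lesssim\delta$, Lemma 3.1(b) gives
$$U_{u_{j+1}}(x)=\Psi_{\sigma_{j+1}}(x)-\tau+o(\tau)\le V_{j+1}(x)\qquad(|x|\le R^+).$$
For $|x|\ge R^+$, we have $U_{u_{j+1}}=U_b\le V_{j+1}$, with equality when $|x|\ge R_{j+1}$. Finally, $U_{u_{j+1}}\ge\Psi_{\sigma_{j+1}}-2\tau$ everywhere. This gives the lower bound on $[-R_{j+1},R_{j+1}]$.

*Condition (H2).* Up to frequency $N_{j+1}$, the coefficients of $f_{j+1}=u_{j+1}+e_{j+1}$ are those of $h+y$. They have the required moduli and agree with those of $f_j$ up to $N$. The bounds for the Dirichlet kernel and Lemma 3.1(c) give
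$$\|e_{j+1}\|_1\lessapprox\delta^{3.09},\qquad\|e_{j+1}\|_\infty\lessapprox N_{j+1}|E|\delta\le\delta^{1.04}.$$
These suffice, because $\delta_{j+1}=\delta^{1.01}$. By (20) and Lemma 3.1(c), $z$ has total variation $\lessapprox\delta$. Hence $|\hat z(k)|\lessapprox\delta c_k$ for $k>N_{j+1}$. Together with (17), this shows that each such coefficient changes by at most $\delta^{\eta_j/3}c_k$.

*Condition (H3).* Cut each cell at the jumps of $w$, and add the at most four intervals of $E\setminus E_{j+1}$. The Lipschitz bound follows from (20) and $N\delta^{0.99}=o(N_{j+1}\delta_{j+1}^{0.99})$.

Each atom $x$ of $\pi_J$ accounts for a bounded number of intervals, on which $|u_{j+1}-x|\le1$. At most two further intervals come from the ends of $J$, and on them $|u_{j+1}-x_J|\le1$. The spacing of the rounding grid gives
$$\sum_{x\in\operatorname{supp}\pi_J}d(x)\lessapprox d_J.$$
On $[-R,R]$ we have $d\le\lambda d^-$, where $\lambda=1$ if $R<x_*$, and $\lambda=\delta^{0.011}$ otherwise. In the latter case we use $d^-(R)<1$. Thus $J$ contributes $\lessapprox\lambda d_J^2$ to $D_{j+1}$.

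The added intervals occur only if $R_{j+1}\ge x_*$. By Lemma 3.1(a), they contribute at most $4\delta^{0.17}$. From (15),
$$\frac{D_{j+1}}{N_{j+1}\delta_{j+1}^2}\lessapprox\lambda\,\delta^{0.01(1/\nu-2)}\delta^{\eta_j}+\delta^{0.17}.$$
We need the left side to be at most $\delta^{1.01\eta_{j+1}}$. For $j<700$, this follows from $1.01\eta_{j+1}<\eta_j$. For $j\ge700$, it is enough that $\lambda\delta^{0.01(1/\nu-2)}\le\delta^\eta$. When $\alpha<1$, this holds by the choice of $\eta$. When $\alpha=1$, we have $\varphi(R)\le\delta^{2.09}\le\kappa^{-100}\le\varphi(x_*)$. So $R\ge x_*$ and $\lambda=\delta^{0.011}$. The induction is complete.

**The limit.**

Each coefficient $\hat f_j(k)$ is eventually constant in $j$, with modulus $c_k$, and its modulus never exceeds $c_k$. Hence $f_j$ converges in $L^2(S)$ to a real function $f$ with $|\hat f(k)|=c_k$ for all $k\ge1$. Since $\|e_j\|_\infty\to0$, also $u_j\to f$. Finally, $|U_{u_j}-\Psi_{\sigma_j}|\le4\tau_{j-1}$ and $\sigma_j\to1$. Therefore $U_f=\Psi_1$, and $f$ has the standard normal distribution. This proves Theorem 2.2. ∎

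**Remark 4.1.** The proof gives no practical value of $\kappa_0$. We do not know whether part 3 of Theorem 2.1 holds for every $\kappa>0$, and we have not treated spheres.

## Appendix A.

We prove Lemma 3.1. For the bound on $\hat b$, we may assume $\alpha=1$. Then
$$\pi k\,\hat b_+(k)=\int_0^\infty\sin(\pi kG(x))\,dx.$$
The interval $[0,x_*]$ contributes at most $x_*\lesssim\sqrt{\log\kappa}$. On $[x_*,\infty)$, we have $-G'=\varphi(1-1.1Q^{0.1})$, which is decreasing and at least $G$. Substituting $p=G(x)$ turns the remaining integral into $\int\sin(\pi kp)\psi(p)\,dp$, where $\psi$ is decreasing and $0\le\psi(p)\le1/p$. By the alternating series bound, this is at most $\int_0^{1/k}\pi k\,dp=\pi$ in absolute value.

Now let $1/2<\alpha\le1$ and $\tau=\tau_j$. On $(0,\infty)$,
$$G\le Q-Q^{1.1},\qquad s(x)=\int_x^\infty(Q-G),\qquad0\le s''\le\varphi.$$
Put $s_\sigma=\Psi_\sigma-U_b$, an even function, and define $\bar x\lesssim\sqrt L$ by $Q(\bar x)=\delta^3$. On $(0,\bar x]$,
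$$-s_\sigma'(x)=Q(x/\sigma)-G(x)\ge Q(x)\{\delta^{0.3}-O(\delta L)\}>0.$$
Also, $s_\sigma(0)>\tau$, while $s_\sigma\le\Psi_\sigma(\bar x)<\tau$ beyond $\bar x$. Hence $s_\sigma-\tau$ changes sign exactly once on $(0,\infty)$, at a point $R<\bar x$.

On $[0,\bar x]$, the identity $\partial_\sigma\Psi_\sigma(x)=\varphi(x/\sigma)$ gives $|s_\sigma-s|\lesssim\delta\varphi$. On the same interval,
$$\delta^{0.3}\varphi\lesssim\varphi^{1.1}\lessapprox s\le\varphi.$$
Thus $s(R)\sim\tau$ and $\varphi(R)^{1.1}\lessapprox\tau\lesssim\varphi(R)$. If $R\ge x_*$, then also $s(R)=\int_R^\infty Q^{1.1}\lesssim\varphi(R)^{1.1}$. Since $2.09<2.3/1.1<2.1$, part (a) follows.

For $x\ge R$, we have $|s_\sigma(x)-s(x)|\lesssim\delta\varphi(R)=o(\tau)$. Therefore $-o(\tau)\le s_\sigma\le\tau$ there, which proves the first claim in (b). Since $s\ge0$ and $s''\le\varphi(R)$ on $[R,\infty)$, Taylor's formula gives $s'(R)^2\le2s(R)\varphi(R)$. By convexity,
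$$s(R)\ge s(R+a)\ge s(R)-a\{2s(R)\varphi(R)\}^{1/2}\qquad(a\ge0).$$
Taking $a\le\delta^{0.01}d_j(R)$ completes (b).

Part (c) is trivial when $\alpha<1$. When $\alpha=1$, we have $N_{j+1}=\kappa\delta^{-2.02}$ and
$$|E|=2G(R)\le2\min\{\kappa^{-100},\delta^{2.09}\}\le2\kappa^{-1}\delta^{2.069}.$$
This proves (c). ∎

## Appendix B.

We prove Lemma 4.1. It suffices to find, for some $n$, increasing $C^1$ bijections $t_l:[0,1]\to[l/n,(l+1)/n]$, $0\le l<n$, such that
$$\sum_{l=0}^{n-1}\{t_l(u)^p-(l/n)^p\}=u\qquad(1\le p\le m).\tag{21}$$
Indeed, let $\omega$ have these inverse branches. Differentiating (21) gives $\sum_lt_l^{p-1}t_l'=1/p$, and a change of variables proves the lemma.

Put $x_l=(l+u)/n$. We seek $t_l(u)=x_l+a_u(x_l)$, where $a_u$ is a polynomial of degree below $m$. Define
$$\Phi_p(u,a)=\frac1n\Big[\sum_{l=0}^{n-1}\{(x_l+a(x_l))^p-(l/n)^p\}-u\Big].$$
Then $\Phi(0,0)=\Phi(1,0)=0$. The error bound for Riemann sums gives $\partial_u\Phi(u,0)=O(n^{-2})$, and so $\Phi(u,0)=O(n^{-2})$.

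As $n\to\infty$, the derivative in the coefficients of $a$, at $a=0$, converges uniformly in $u$ to the matrix
$$\big(p/(p+i)\big)_{1\le p\le m,\ 0\le i<m}.$$
This is a Hilbert matrix with rescaled rows, so it is invertible. Near $a=0$, the second derivatives in $a$ are bounded uniformly in $n$, and $\partial_u\partial_a\Phi=O(1/n)$.

For large $n$, the implicit function theorem therefore gives a unique small solution of $\Phi(u,a_u)=0$. Both $a_u$ and $\partial_ua_u$ are $O(n^{-2})$, and uniqueness gives $a_0=a_1=0$. Hence $t_l$ has the required endpoints, and $t_l'=1/n+O(n^{-2})>0$. ∎
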